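# Positive-Confidence Classification When the Logistic Model Is Only Nearly Right

Claude

*Autonomous unpublished manuscript*

## Abstract

What does it cost to have no negative data when the logistic model is slightly wrong? We study positive-confidence (Pconf) classification in $\mathbb R^d$ when the log-odds are within $\gamma$ of an affine function, with no lower bound on the confidence. For $\gamma=0$, a sample of size nearly linear in $d$ suffices. We show that for every fixed $\gamma>0$, when the population is a mixture of Gaussians, the required sample size is

$$\exp\big((\gamma^2d/2)^{1/3}\big)$$

up to a factor $O(d^2)$. Below this threshold no learner can guarantee to beat a coin flip. Above it, a gated form of empirical risk minimization succeeds, and eventually attains the fully supervised rate. The cube root persists for mixtures of log-concave distributions and, up to a logarithmic factor, for arbitrary populations. For arbitrary populations, polynomially many examples suffice exactly when $\gamma=O(\ln d/\sqrt d)$.

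## 1 Introduction

A company can record its own customers but not those of its rivals. For such situations, Ishida, Niu and Sugiyama [1] introduced *Pconf classification*, in which the learner receives only positive patterns $x$, each with its confidence $r(x)=p(y=+1\mid x)$. They rewrote the classification risk as an expectation over the positive class, and bounded the estimation error under a floor $r\ge C_r>0$.

The floor excludes the most familiar model of confidence, since a nonconstant logistic function on Gaussian data has $C_r=0$. If the logistic model is exactly right, this does not matter: $d+1$ confidences in general position determine it. In this paper, we ask what happens when it is right only up to a factor $e^{\gamma}$ in the odds. With labeled data from both classes, the best halfspace is learned at rate $\sqrt{d/n}$ whatever $\gamma$ is.

With Pconf data the answer is different, because the confidence plays two roles.

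- **It is a measurement.** On standard Gaussian data, $n$ confidences determine the slope of the log-odds to within about $\gamma/\sqrt{2\ln n}$. A typical point has length $\sqrt d$, so its log-odds remain uncertain by about $\gamma\sqrt{d/(2\ln n)}$.
- **It is a sampling probability.** A cluster with log-odds $-t$ begins to appear among the positive data when $n\approx e^t$.

A negative cluster can therefore hide at a typical-looking point as long as $\ln n<\gamma\sqrt{d/(2\ln n)}$. Equivalently, it can hide while $\ln n$ is less than

$$L=(\gamma^2d/2)^{1/3}.$$

We prove that this calculation is correct, including its constant. For Gaussian mixtures, excess risk $\varepsilon$ takes $\Theta(d/\varepsilon^2)+d^{O(1)}e^L/\varepsilon$ examples.

**Related works.** Pconf classification has been extended to skewed confidence [2], multiple classes [3] and AUC maximization [4]. To our knowledge, neither an upper nor a lower bound was known for approximately logistic confidence without a floor. Without confidences, halfspaces cannot be learned from positive data in general [5]. Positive results use a parametric population such as a single Gaussian [6], or samples from a reference distribution [7]. In causal inference, a bounded error in the odds is a standard sensitivity assumption [8], and learning without overlap has been studied with covariates observed for the whole population [9, 10].

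The closest work in technique concerns misspecified linear models in reinforcement learning and bandits. Du et al. [11] and Lattimore et al. [12] used nearly orthogonal vectors to show that a uniform error can be amplified by about $\sqrt{d/\ln n}$ among $n$ actions. This is the first of the two effects above. What is new here is its competition with the second, the sharp threshold that results, and a learner that attains it.

Trusting a prediction only when all consistent models support it goes back to Rivest and Sloan [13], and our leave-one-out argument resembles that of [14]. The moment inequality (5) is a form of results of Alon [15] and of Latała and Nayar [16].

**Organization.** We first formulate the problem. We then give a gated empirical risk minimization (ERM) framework, its guarantees and its implementation. Finally, we present four synthetic setups that give the lower bounds. All proofs are in the appendix.

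## 2 Problem formulation

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$ be random. We call the law $\mu$ of $x$ the *population*. Write $\pi_+=p(y=+1)$, and let $P_+$ and $\mathbb E_+$ denote probability and expectation given $y=+1$. The learner observes $(x_i,r(x_i))$ for $n\ge3$ independent draws $x_i\sim P_+$. Equivalently, it observes the log-odds $f_i=f(x_i)$, where $f=\ln\frac r{1-r}$.

We assume that, for a known $\gamma>0$ and an unknown affine function $g^*$,

$$|f(x)-g^*(x)|\le\gamma\quad\text{for $\mu$-almost every }x. \tag{1}$$

Neither $g^*$ nor $x$ is assumed bounded.

We identify a classifier with the set $A$ on which it predicts $+1$, and write $R(A)$ for its probability of error. Since (1) implies $r>0$, Theorem 1 of [1] gives

$$R(A)=\pi_+\big(1+\Psi(A)\big),\qquad \Psi(A)=\mathbb E_+\big[\mathbf 1_A\,(e^{-f}-1)\big]. \tag{2}$$

For a family of populations, the minimax excess risk is

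$$\mathcal E_n=\inf_{\widehat A}\ \sup_{\mu,f}\Big(\mathbb E R(\widehat A)-\inf_{H\text{ halfspace}}R(H)\Big).$$

The supremum is over $\mu$ in the family and $f$ satisfying (1). The learner may be randomized and may output any measurable set. Constants $c,C>0$ are absolute unless stated otherwise.

## 3 Gated Pconf classification

In this section, we define the learner, bound its excess risk and explain how to compute it.

### 3.1 Empirical risk minimization (ERM) framework

The weight $e^{-f}$ in (2) is unbounded. We therefore predict $+1$ only inside a *gate* on which the data certify a bound on this weight.

Let $\mathcal H$ be a class of sets of VC dimension $V\ge1$, with the usual measurability conditions. Split the data into three parts $\mathcal X_1,\mathcal X_2,\mathcal X_3$ of size $m=\lfloor n/3\rfloor$.

**Step 1.** Form the set of consistent models and the gates:

$$\mathcal V=\{g\text{ affine}:|g(x_i)-f_i|\le\gamma\text{ on }\mathcal X_1\},\qquad G_t=\{x:g(x)\ge-t\text{ for all }g\in\mathcal V\}.$$

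Almost surely $g^*\in\mathcal V$. Choose any $\hat g\in\mathcal V$.

**Step 2.** Let $N_t$ count the points of $\mathcal X_2$ that have $f_i>0$ and lie outside $G_t$. Let $\hat t$ be the least integer $t\ge0$ with $N_t\le e^td\ln n$. Put $D=G_{\hat t}\cap\{\hat g\ge-\gamma\}$.

**Step 3.** Output $\widehat A=D\cap\widehat H$, where $\widehat H$ solves

$$\min_{H\in\mathcal H}\ \sum_{x_i\in\mathcal X_3}\mathbf 1\{x_i\in D\cap H\}\Big(\min\Big\{\frac{1-r_i}{r_i},\,e^{2\gamma}\Big\}-1\Big). \tag{3}$$

The cost of a gate is the positive mass that it wrongly excludes:

$$U_t=\pi_+\,\mathbb E\,P_+\big(\{f>0\}\setminus G_t\big).$$

**Theorem 1.** *Under (1), for every population,*

$$\mathbb ER(\widehat A)-\inf_{H\in\mathcal H}R(H)\le Ce^{2\gamma}\left[\sqrt{\frac Vn}+\inf_{t\ge0}\Big(\frac{e^td\ln n}{n}+U_t\Big)\right].$$

In the bound of [1], the factor $1/C_r$ multiplies $n^{-1/2}$. Its counterpart $e^t$ multiplies only $d\ln n/n$, and $t$ is tuned from Pconf data alone.

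### 3.2 Theoretical analysis

It remains to determine how wide the gate must be. Recall that $L=(\gamma^2d/2)^{1/3}$.

**Lemma 2.** *Assume (1) and $d\ge2$.*

*(a) If $\mu$ is a mixture of $J$ Gaussians and $L\ge51$, then $U_t\le Ce^{2\gamma}Je^L\,d\ln n/n$ at $t=L+\ln L+6\gamma$.*

*(b) If $\mu$ is a mixture of $J$ log-concave densities, the same bound holds at $t=70L+50\gamma$.*

*(c) For every $\mu$, we have $U_t\le Cd\,e^{2L(\ln d)^{1/3}}/n$ at $t=8L(\ln d)^{1/3}+6\gamma$.*

Part (a) leads to our main result.

**Theorem 3.** *Fix $\gamma>0$ and $J\ge3$. Over mixtures of at most $J$ Gaussians, with arbitrary weights, means and covariances,*

$$c\,\min\left\{1,\ \sqrt{\frac dn}+\frac{e^L}{n}\right\}\ \le\ \mathcal E_n\ \le\ C\left(\sqrt{\frac dn}+\frac{d^2e^L}{n}\right)$$

*for all $d\ge d_0$ and $n\ge3$. Here $c,C,d_0$ depend only on $\gamma$ and $J$.*

*Moreover, for every fixed $J\ge2$, as $d\to\infty$,*

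$$\mathcal E_n\to\tfrac12\ \text{ if }\ n/e^L\to0,\qquad\quad \mathcal E_n\to0\ \text{ if }\ n/(d^2e^L)\to\infty.$$

The learning curve thus has three phases. Up to polynomial factors in $d$, nothing can be learned before $n=e^L$. The excess risk then falls like $1/n$ until $n=e^{2L}$. After that it follows the supervised rate $\sqrt{d/n}$.

The learner never estimates the mixture, and the same learner handles general populations.

**Theorem 4.** *For all $\gamma>0$, $d\ge2$ and $n\ge3$,*

$$\mathcal E_n\le Ce^{C\gamma}\left(\sqrt{\frac dn}+\frac{B\,d\ln n}{n}\right).$$

*Here $B=Je^{70L}$ over mixtures of $J$ log-concave densities, and $B=e^{8L(\ln d)^{1/3}}$ over all populations.*

*Conversely, let $\gamma=a\ln d/\sqrt d\le1$ with $a\ge1$, and let $d$ exceed an absolute constant. Over all populations, $\mathcal E_n\ge1/100$ whenever $n\le\frac12\lfloor d^{\sqrt a/4}\rfloor$. This remains true if the learner knows $P_+$ and $\pi_+$, and adaptively chooses the $n$ points of the support at which it is told the confidence.*

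For $\gamma=\gamma_d\le1$, distribution-free learning from $\mathrm{poly}(d,1/\varepsilon)$ examples is therefore possible **if and only if $\gamma_d=O(\ln d/\sqrt d)$**. In particular, no bound valid for all $\gamma$ can replace $(\ln d)^{1/3}$ by a factor of smaller order. Log-concave mixtures are strictly easier, since they tolerate $\gamma_d=(\ln d)^{3/2}/\sqrt d$.

One might hope to drop the gate and run linear Pconf classification on a large enough sample. No sample size is large enough.

**Proposition 5.** *For all $\gamma>0$, $d$ and $n$, every learner that outputs a halfspace has worst-case expected excess risk at least $1/4$ over mixtures of two Gaussians.*

This covers both the Pconf objective and the weighted baseline of [1] with a linear-in-input model, for every loss and regularizer.

### 3.3 Implementation

Membership in $G_t$ is decided by minimizing $g(x)$ over $\mathcal V$. This is a linear program with $d+1$ variables and $2m$ constraints. Problem (3) is ordinary weighted classification with bounded weights.

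Suppose $\mathcal H$ consists of halfspaces and contains the Bayes classifier. Then any halfspace that agrees with the signs of the $f_i$ solves (3). The whole method then reduces to $O(n)$ linear programs, plus one for each prediction.

The distribution-free bound also applies to linear-in-parameter models, with $x$ replaced by a feature vector.

## 4 Synthetic setups

In this section, we describe the distributions behind the lower bounds. They are analyzed in the appendix, and we report no numerical experiments. Put $\psi(u)=\operatorname{sign}(u)(|u|-\gamma)_+$, so that $|\psi(u)-u|\le\gamma$.

**Setup A (a hidden cluster).** Let $b>0$ and $0<\epsilon\le1/2$. Draw $\theta\sim N(0,(1-1/d)I)$, and put $v=\theta/|\theta|$ and $\tau=L/\sqrt d=\gamma/\sqrt{2L}$. For a small $\sigma>0$, define

$$\mu_\theta=(1-2\epsilon)N(0,\sigma^2I)+\epsilon N(0,I)+\epsilon N(\theta,I/d),\qquad f_\theta(x)=b-\psi(\tau\,v\cdot x).$$

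The Bayes classifier is a halfspace. Until $n\epsilon\approx e^L$, all observed confidences are likely to be equal, and a test point from the negative cluster looks like one from $N(0,I)$. This gives the term $e^L/n$.

**Setup B (ordinary estimation error).** The population is $N(0,I)$, and $f$ takes random values $\pm\gamma$ on small cells. The confidence is then no more informative than a hard label, as in lower bounds for deterministic labels [17]. This gives the term $\sqrt{d/n}$.

**Setup C (a known positive class).** Take $M$ incidence vectors of graphs of low-degree polynomials over a finite field, as in [18]. Let $P_+$ be uniform on them. Set $f=-\ln M$ at one unknown point and $f=1$ at the others. This gives the converse in Theorem 4.

**Setup D (left or right).** For large $T$, define

$$\mu_\pm=\tfrac12N(0,I)+\tfrac12N(\pm Te_1,I),\qquad f_\pm(x)=b-\psi(\pm x_1/\sqrt T).$$

This gives Proposition 5.

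## 5 Conclusion

We determined the cost of an approximately correct logistic model in Pconf classification. For Gaussian mixtures, learning begins at $\exp((\gamma^2d/2)^{1/3})$ examples, up to a polynomial factor, and a gate computed by linear programming attains this threshold. Two gaps remain. One is the factor $d^2$ in Theorem 3. The other is whether, for *fixed* $\gamma$, arbitrary populations require the factor $(\ln d)^{1/3}$ in the exponent.

## References

[1] T. Ishida, G. Niu, M. Sugiyama. Binary classification from positive-confidence data. NeurIPS, 2018.

[2] K. Shinoda, H. Kaji, M. Sugiyama. Binary classification from positive data with skewed confidence. arXiv:2001.10642.

[3] Y. Cao et al. Multi-class classification from single-class data with confidences. arXiv:2106.08864.

[4] A. Kumagai et al. AUC maximization from biased positive-unlabeled data with confidence. arXiv:2609.10928.

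[5] B. K. Natarajan. On learning Boolean functions. STOC, 1987.

[6] J. H. Lee, A. Mehrotra, M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. FOCS, 2024.

[7] J. H. Lee, A. Mehrotra, M. Zampetakis. Smoothed analysis of learning from positive samples. STOC, 2026.

[8] Z. Tan. A distributional approach for causal inference using propensity scores. JASA, 2006.

[9] Y. Jin, Z. Ren, Z. Yang, Z. Wang. Policy learning "without" overlap. arXiv:2212.09900.

[10] W. Mou, P. Ding, M. J. Wainwright, P. L. Bartlett. Kernel-based off-policy estimation without overlap. arXiv:2301.06240.

[11] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

[12] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

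[13] R. Rivest, R. Sloan. Learning complicated concepts reliably and usefully. AAAI, 1988.

[14] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS, 2017.

[15] N. Alon. Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput., 2009.

[16] R. Latała, P. Nayar. Hadamard products and bounds on moments of random vectors. Adv. Math., 2020.

[17] S. Ben-David, R. Urner. The sample complexity of agnostic learning under deterministic labels. COLT, 2014.

[18] R. DeVore. Deterministic constructions of compressed sensing matrices. J. Complexity, 2007.

[19] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

[20] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. Random Struct. Algorithms, 1993.

## A Proofs

### A.1 Proof of Theorem 1

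We use the $\varepsilon$-net theorem [19]. For a class of VC dimension $v$, with probability at least $1-\delta$, every member that contains none of $m$ independent points has probability at most $C(v\ln(2m)+\ln(1/\delta))/m$.

Each set $\{|g-f|>\gamma\}$ is a union of two halfspaces in the variables $(x,f(x))$, so these sets form a class of VC dimension $O(d)$. Hence, with probability at least $1-1/n$,

$$P_+(|g-f|>\gamma)\le\eta:=\frac{Cd\ln n}{n}\qquad\text{for all }g\in\mathcal V. \tag{4}$$

Put $F=\{f>0\}$. We always have $\hat t\le\lceil\ln n\rceil$. Conditionally on $\mathcal X_1$, Chernoff's bound and a union bound over the possible values of $\hat t$ give, with probability at least $1-1/n$,

$$P_+(F\setminus G_{\hat t})\le 2N_{\hat t}/m+C\ln n/n\le Ce^{\hat t}d\ln n/n.$$

The two failure events contribute at most $2/n$ to the expected excess risk. Assume that neither occurs, and let $W=\{|\hat g-f|>\gamma\}$, so that $P_+(W)\le\eta$.

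*Cost of clipping.* Define $\bar\Psi$ like $\Psi$, with $e^{-f}$ replaced by $\min\{e^{-f},e^{2\gamma}\}$. On $D\setminus W$ we have $f\ge-2\gamma$, so clipping has no effect there. On all of $D$ we have $f\ge g^*-\gamma\ge-\hat t-\gamma$. Thus, for every $A\subseteq D$,

$$0\le\Psi(A)-\bar\Psi(A)\le e^{\hat t+\gamma}\eta.$$

*Cost of gating.* On $F\setminus W$ we have $\hat g>-\gamma$. Also, $1-e^{-f}\le\mathbf 1_F$. Thus, for every $H$,

$$\Psi(D\cap H)-\Psi(H)\le P_+(F\setminus D)\le P_+(F\setminus G_{\hat t})+\eta.$$

*Cost of estimation.* Let $Z$ be the supremum over $\mathcal H$ of the absolute difference between $\bar\Psi(D\cap H)$ and the objective (3) divided by $m$. Given $\mathcal X_1$ and $\mathcal X_2$, each summand is $\mathbf 1_H$ times a fixed function bounded by $e^{2\gamma}$. Symmetrization, contraction and the standard Rademacher bound for VC classes give $\mathbb EZ\le Ce^{2\gamma}\sqrt{V/n}$.

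Combining the three costs with (2), we get for every $H\in\mathcal H$

$$R(\widehat A)-R(H)\le\pi_+\Big(2Z+Ce^{\gamma}\,\frac{e^{\hat t}d\ln n}{n}\Big).$$

Fix a real $t\ge0$. Since $N_t$ is nonincreasing in $t$, the integer $\lceil\max\{t,\ln(N_t/(d\ln n))\}\rceil$ passes the test in Step 2. Hence

$$e^{\hat t}d\ln n\le e\,(e^td\ln n+N_t).$$

Taking expectations and using $\pi_+\mathbb EN_t=mU_t$ completes the proof. ∎

### A.2 Proof of Lemma 2

**Reduction to one component.** For (a) and (b), condition on (4), whose failure adds at most $1/n$ to $U_t$. Put $S=\{g^*>-\gamma\}$. Up to null sets, $F\subseteq S$, and $r\ge\rho:=1/(1+e^{2\gamma})$ on $S$. Since $\pi_+P_+\le\mu$, it suffices to bound $\mu(S\setminus G_t)$.

Take a component $\mu_j$ of weight $\alpha_j$ with $\beta:=\alpha_j\mu_j(S)>0$. Let $\nu=\mu_j(\cdot\mid S)$, and define $q$ by $\beta e^{-q}=\eta/\rho$. As measures, $P_+=r\mu/\pi_+\ge\rho\beta\nu$. Therefore (4) gives

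$$\nu(|g-f|>\gamma)\le e^{-q},\qquad \nu(|g^*-g|>2\gamma)\le e^{-q}\qquad\text{for all }g\in\mathcal V.$$

If $q<L+1$, the component contributes at most $\beta\le e^{L+1}\eta/\rho$ to $\mu(S\setminus G_t)$. If $q\ge L+1$, we will show that $\nu(G_t^c)\le5e^{-q}$, so that it contributes at most $5\eta/\rho$. Summing over the components then proves (a) and (b).

**Part (a).** Choose affine coordinates $(s,z)\in\mathbb R\times\mathbb R^{d-1}$ in which $\mu_j$ is standard Gaussian and $S$ depends only on $s$. Under $\nu$, the vector $z$ is standard Gaussian and independent of $s$. Write

$$g^*-g=a_g(s)+v_g\cdot z,$$

where $a_g$ is affine.

*The term $a_g$.* By the symmetry of $z$, we have $\nu(|a_g|>2\gamma)\le2e^{-q}$. If $|a_g(s_0)|>2\gamma$, then $|a_g|>2\gamma$ on a half-line starting at $s_0$. One of the two tails of $s$ at $s_0$ then has probability at most $2e^{-q}$. So, outside a set of probability $4e^{-q}$, we have $|a_g(s)|\le2\gamma$ for all $g\in\mathcal V$ simultaneously.

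*The diameter of the slopes.* For $g,g'\in\mathcal V$ we have $\nu(|g-g'|>2\gamma)\le2e^{-q}$. Shifting a centered Gaussian can only increase its probability of leaving a symmetric interval. Hence

$$\bar\Phi\big(2\gamma/|v_g-v_{g'}|\big)\le e^{-q},$$

where $\bar\Phi$ is the standard Gaussian tail. For $u\ge1$ we have $\bar\Phi(u)\ge e^{-u^2/2}/(2u\sqrt{2\pi})$. This gives $\bar\Phi(\sqrt{2(q-\ln q)})\ge e^{-q}$ when $q\ge51$. So the set $\{v_g:g\in\mathcal V\}$, which contains $0$, has diameter at most

$$\Delta=\frac{2\gamma}{\sqrt{2(q-\ln q)}}.$$

*The term $v_g\cdot z$.* The function $h(z)=\sup_gv_g\cdot z$ is $\Delta$-Lipschitz, and $h(z)+h(-z)\le\Delta|z|$. By symmetry, $\mathbb Eh\le\Delta\sqrt d/2$. This factor $1/2$ is what makes the constant in $L$ sharp. By Gaussian concentration, with probability at least $1-e^{-q}$,

$$h(z)\le\frac{\Delta\sqrt d}2+\Delta\sqrt{2q}\le L\Big(1-\frac{\ln L}L\Big)^{-1/2}+3\gamma\le L+\ln L+3\gamma.$$

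Here we used $q\ge L\ge51$ and $\gamma\sqrt d=\sqrt2L^{3/2}$.

Since $g^*>-\gamma$ on $S$, we conclude that outside a set of probability $5e^{-q}$, every $g\in\mathcal V$ satisfies $g\ge-(L+\ln L+6\gamma)$.

**A moment inequality.** Let $\nu$ be any probability measure with finite moments of all orders, and let $k\ge1$ be an integer. Let $\Lambda$ be the sum of squares of an $L^2(\nu)$-orthonormal basis of the polynomials of degree at most $k$. Applying Cauchy–Schwarz to the expansion of $u^k$ gives, for all affine $u$ and all $x$ in the support of $\nu$,

$$u(x)^{2k}\le\Lambda(x)\,\mathbb E_\nu u^{2k},\qquad \mathbb E_\nu\Lambda\le D_k:=\binom{d+k}k\le\big(e(1+d/k)\big)^k. \tag{5}$$

**Part (b).** Here $\nu$ is log-concave. Every log-concave real random variable $Y$ satisfies $\Pr(|Y|>s)\le\Pr(|Y|>1)^{(s+1)/2}$ for $s\ge1$ [20]. Apply this to $Y=(g^*-g)/(2\gamma)$, and take $k=\lceil q\rceil\le2q$. Then

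$$\mathbb E_\nu Y^{2k}\le1+\int_0^\infty2ks^{2k-1}e^{-qs/2}\,ds\le1+(4k/q)^{2k}\le9^{2k}.$$

By Markov's inequality, $\Lambda\le e^kD_k$ with probability at least $1-e^{-q}$. On that event, (5) gives for all $g\in\mathcal V$

$$|g^*-g|\le18e\gamma\sqrt{1+d/k}\le18e(\gamma+\sqrt2L)\le49\gamma+70L.$$

Together with $g^*>-\gamma$ on $S$, this proves the claim.

**Part (c).** Put $k=\lceil L/(\ln d)^{2/3}\rceil$ and $K=\sqrt{2e(1+d/k)}$. Then $K^{2k}\ge2D_k$, and the stated $t$ is at least $\gamma+2\gamma K$.

Draw $m+1$ points from $P_+$. Call $x_i$ *exposed* if $f(x_i)>0$ and $x_i$ lies outside the gate $G_t$ built from the other $m$ points. For each exposed $x_i$, some affine $g_i$ is consistent with the other points and has $g_i(x_i)<-t$. So $u_i=g^*-g_i$ satisfies

$$u_i(x_i)>2\gamma K,\qquad |u_i(x_j)|\le2\gamma\quad(j\ne i).$$

Suppose that $s\ge1$ points are exposed, and apply (5) to the uniform measure on them. Each has $\Lambda(x_i)\ge(1/s+K^{-2k})^{-1}$. Averaging gives $1/D_k\le1/s+K^{-2k}$, so $s\le2D_k$.

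By exchangeability, $U_t\le2D_k/(m+1)$. Finally, $D_k\le(d+1)^k\le(d+1)e^{2L(\ln d)^{1/3}}$. ∎

### A.3 Proof of Theorem 3

In this proof, constants may depend on $\gamma$ and $J$, and $d$ is large.

**Upper bound.** For every fixed $J$, Theorem 1 and Lemma 2(a) give

$$\mathcal E_n\le C\big(\sqrt{d/n}+Le^Ld\ln n/n\big).$$

If $\ln n\le d/L$, the second term is at most $d^2e^L/n$. Otherwise $\ln n>2L^2/\gamma^2$, so $Le^Ld\le n^{1/4}$ and the second term is $O(n^{-1/2})$.

**Lower bound from Setup A.** Write $N_0=N(0,I)$ and $N_\theta=N(\theta,I/d)$. The average of $N_\theta$ over $\theta$ is exactly $N_0$.

*The cluster is rarely sampled.* Put $\zeta_\theta=\int e^{f_\theta}\,dN_\theta$. Under $N_\theta$, the variable $v\cdot x$ has law $N(|\theta|,1/d)$. Also $\mathbb E|\theta|\ge(d-1)/\sqrt d$. The Gaussian concentration bound for the moment generating function of $|\theta|$ therefore gives

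$$\mathbb E\zeta_\theta\le e^{b+\gamma}\exp(-L+L/d+\tau^2/2)\le2e^{b+\gamma-L}.$$

*The data barely depend on $\theta$.* On the slab $S_\theta=\{|v\cdot x|\le\sqrt{2L}\}$ we have $f_\theta=b$, and $N_0(S_\theta^c)\le e^{-L}$. Let $\lambda$ be the sum of the first two terms of $\mu_\theta$. It has mass $1-\epsilon\ge1/2$ and does not depend on $\theta$. Choose $\sigma$ so small that $\lambda(S_\theta^c)\le2\epsilon e^{-L}$.

Let $Q$ be the law of a point drawn from $\lambda/(1-\epsilon)$ and reported with log-odds $b$. Both $Q$ and the true law of one observation contain, as a mixture component, the law $\lambda(\cdot\mid S_\theta)$ with log-odds $b$.

- In $Q$, this component has weight at least $1-4\epsilon e^{-L}$.
- In the unnormalized true law $r\mu_\theta$, it has mass at least $\lambda(S_\theta)/2\ge1/5$. The remainder has mass at most $\epsilon(2e^{-L}+\zeta_\theta)$, since $r\le e^{f_\theta}$.

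The total variation distance is thus at most $5\epsilon(2e^{-L}+\zeta_\theta)$. So the data can be coupled with a sample from $Q^n$, independent of $\theta$, with failure probability at most

$$\xi=20n\epsilon e^{b+\gamma-L}.$$

*The excess risk.* The Bayes classifier $\{f_\theta>0\}$ is a halfspace, and $|2r-1|\ge\tanh(b/2)$ wherever $|f_\theta|\ge b$. Moreover, $N_\theta(f_\theta>-b)\le e^b\zeta_\theta$ by Markov's inequality. Hence the excess risk of any $A$ is at least

$$\epsilon\tanh(b/2)\big[N_0(A^c)+N_\theta(A)-e^{-L}-e^b\zeta_\theta\big].$$

The sum $N_0(A^c)+N_\theta(A)$ lies in $[0,2]$, and it has mean $1$ when $A$ is independent of $\theta$. Therefore

$$\mathcal E_n\ge\epsilon\tanh(b/2)\big(1-2\xi-3e^{2b+\gamma-L}\big). \tag{6}$$

Taking $b=1$ and $\epsilon=\min\{1/2,\,e^{L-1-\gamma}/(160n)\}$ gives $\mathcal E_n\ge c\min\{1,e^L/n\}$.

If $n/e^L\to0$, take $\epsilon=1/2$, which leaves two components, and $b=\frac13\ln(e^L/n)$. The right side of (6) tends to $1/2$. A coin flip shows that $\mathcal E_n\le1/2$, so $\mathcal E_n\to1/2$.

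**Lower bound from Setup B.** We may assume $n\ge d^2$, since otherwise $n\le e^L$ and the previous bound is a constant. Let $N=\lceil C_1n\rceil$ with $C_1\ge1$ large, and put $\kappa=1/(4\sqrt N)$. Draw $w$ uniformly from $\{\pm1\}^d$, and define

$$m_w(x)=\kappa\sum_{j=1}^dw_j\operatorname{sign}(x_j)\in[-\tfrac14,\tfrac14].$$

Let $\mu=N(0,I)$, and split each orthant into cells of equal small mass. On each cell, draw an independent sign $\chi$ with mean $m_w$, and set $f=\gamma\chi$. Then (1) holds with $g^*=0$, and

$$R(A)=\tfrac12-\tfrac12\tanh(\gamma/2)\,\mathbb E_\mu\big[\chi\cdot(2\mathbf 1_A-1)\big].$$

Give the learner $N$ independent pairs $(x,\chi(x))$ with $x\sim\mu$. By keeping each with probability $r(x)\ge1/(1+e^\gamma)$, it can simulate $n$ Pconf examples, except with probability $e^{-n}$. So it suffices to treat such learners.

As the cell mass tends to zero, the $N$ points and a test point fall in distinct cells with probability tending to one. In the limit, their signs are independent given $w$ and the points. The mutual information between $w$ and the data is then at most $N\,\mathbb Em_w^2=d/16$.

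Let $\bar w$ be the posterior mean of $w$. The coordinates of $w$ are independent, so Pinsker's inequality gives

$$\mathbb E|\bar w|^2\le2\sum_jI(w_j;\text{data})\le2I(w;\text{data})\le d/8.$$

The learner's expected correlation with $\chi$ is therefore at most $\mathbb E|m_{\bar w}|\le\kappa\sqrt{d/8}$. The halfspace $\{w\cdot x>0\}$ has expected correlation

$$\kappa d\cdot\tfrac2\pi\arcsin(d^{-1/2})\ge\tfrac2\pi\kappa\sqrt d.$$

Since $2/\pi>1/\sqrt8$, we obtain $\mathcal E_n\ge c\sqrt{d/n}-2e^{-n}$. The last term is negligible because $n\ge d^2$. ∎

### A.4 Proof of Theorem 4

The upper bounds follow from Theorem 1 and Lemma 2(b) and (c).

For the converse, choose a prime $p\in[\sqrt d/2,\sqrt d]$. Put $k=\lfloor\sqrt a\rfloor$ and $M=\lfloor d^{\sqrt a/4}\rfloor$. For large $d$ we have $k<p$ and $8\le M\le p^{k+1}$.

Take $M$ distinct polynomials of degree at most $k$ over $\mathbb F_p$. Let $x_1,\dots,x_M\in\{0,1\}^{p^2}\subseteq\mathbb R^d$ be the incidence vectors of their graphs. Then $x_i\cdot x_i=p$, and $0\le x_i\cdot x_j\le k$ for $i\ne j$.

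Choose $i$ uniformly. Set $f(x_i)=-\ln M$, and $f(x_j)=1$ for $j\ne i$. The function

$$g^*(x)=1-(1+\ln M)\,x_i\cdot x/p$$

equals $f$ at $x_i$. At the other points it differs from $f$ by at most $(1+\ln M)k/p\le4\sqrt a\ln M/\sqrt d\le\gamma$. So (1) holds.

Define $\mu(x_j)=(1+e^{-f(x_j)})/Z$, where the normalizer satisfies $Z\le3M$. Then $P_+$ is uniform and $\pi_+=M/Z$, whatever $i$ is. The Bayes classifier is a halfspace. Accepting $x_i$ costs $(M-1)/Z$ in excess risk, and rejecting any other point costs $(1-e^{-1})/Z$.

Fix the learner's randomness, and answer all of its at most $M/2$ queries with $f=1$. Let $A$ be its output and $U$ the set of unqueried points, so that $|U|\ge M/2$. Whenever $x_i\in U$, this is the learner's actual run. There are two cases.

- If $|U\cap A|\ge M/4$, the average excess risk is at least $\frac14\cdot\frac{M-1}{3M}$.
- Otherwise $|U\setminus A|\ge M/4$, and the average is at least $\frac12\cdot\frac{(M/4-1)(1-e^{-1})}{3M}$.

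Both exceed $1/100$. A learner with queries can simulate random Pconf examples, so the bound applies to $\mathcal E_n$ as well. ∎

### A.5 Proof of Proposition 5

Use Setup D with a uniformly random sign. Write $N_0=N(0,I)$ and $N_\pm=N(\pm Te_1,I)$. The Bayes classifier is a halfspace in both cases.

Fix $b$ and $n$, and let $T\to\infty$. Then $N_0(f_\pm=b)\to1$, while $f_\pm\to-\infty$ in $N_\pm$-probability. So both laws of the data converge in total variation to the same limit. The excess risk of any $A$ is at least

$$\tfrac12\tanh(b/2)\big[N_0(A^c)+N_\pm(A)-o(1)\big].$$

If $A$ is a halfspace, one of the two opposite shifts does not decrease its Gaussian measure. Hence $N_+(A)+N_-(A)\ge N_0(A)$. Averaged over the sign, the bracket is at least

$$N_0(A^c)+\tfrac12N_0(A)-o(1)\ge\tfrac12-o(1).$$

Letting $T\to\infty$ and then $b\to\infty$ gives the bound $1/4$. ∎
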